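\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Rlearn}{R_{\mathrm{learn}}}
\newcommand{\Rlazy}{R_{\mathrm{lazy}}}

\title{Synchronization Is Almost Free: Minimax Lazy Optimization\\
of Graph-Structured Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system that balances many objectives can often be reconfigured only a limited
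number of times. We study this constraint for a state in a $k$-dimensional cube
and a sum of convex losses chosen by an oblivious adversary. Loss $i$ is
$G_i$-Lipschitz, need not be smooth, and depends on a fixed set of $\Delta_i$
coordinates. For every dependency graph, we show that the minimax regret with
$M$ updates in $T$ rounds is
\[
  \sum_i G_i\sqrt{\Delta_i}\Big(\sqrt T+\frac TM\sqrt{\min\{\Delta_i,M\}}\Big),
\]
up to factors polylogarithmic in $M$. Neither the ambient dimension nor the
overlap between objectives enters this rate. On bounded-degree graphs,
$\widetilde O(\sqrt T)$ updates therefore suffice for optimal regret at any
system size, where earlier bounds required $\min\{T,\sqrt{kT}\}$. Our algorithm
updates all coordinates together, at times drawn before any loss is seen. Our
lower bound holds even if each coordinate has its own $M$ data-dependent
updates. The algorithm extrapolates along the path of a virtual learner, and its
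analysis rests on an extension of Jensen's inequality to extrapolation. We also
show that the graph need not be known, and that the result fails without
convexity.
\end{abstract}

\section{Introduction}

A deployed learning system has many continuous controls, such as thresholds,
mixing rates and resource limits. It is judged on many criteria, each of which
responds to a few of these controls. Changing the controls requires a new
deployment, and deployments are expensive. Cortes, Mansour and Mohri~\cite{CMM}
model this situation by a state in $[0,1]^k$ and a sum of local losses on a
dependency graph, extending the binary model of~\cite{ACMM}. Their central
concern is how the graph can be used to keep the system stable. In the
stochastic setting, they propose asynchronous local updates to avoid the cost of
making all criteria update together. In the adversarial convex setting, they
obtain regret proportional to $T/\sqrt M$ with $M$ updates. There, they use the
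graph only when the loss separates over disjoint blocks.

This leaves open what stability costs when the objectives are coupled. The
general theory of lazy online convex optimization does not give the answer.
Consider a bounded-degree graph with $1$-Lipschitz local losses, where the
optimal regret without a budget is of order $k\sqrt T$. The best known lazy
algorithm~\cite{AKST24} adds $\widetilde O(k^{3/2}T/M)$ to this. Its cost
\emph{per criterion} grows with the size of the system, and for $k\ge M$ it is
no better than $T/\sqrt M$. Running a separate lazy learner for each criterion
is not possible, since neighboring criteria share coordinates.

We show that, up to logarithmic factors, the coupling costs nothing. One state
and one budget of $M$ updates give the total regret that the criteria would
incur if each had a private state and a private budget of $M$ updates.

\textbf{Contributions.}
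First, we give an algorithm that attains the rate in the abstract on every
dependency graph, under a hard cap on the number of updates
(Theorem~\ref{th:upper}). Its update times are random but independent of the
losses. Second, we prove a lower bound that matches on every graph and applies
to asynchronous, data-dependent algorithms (Theorem~\ref{th:lower}). Third, we
remove the need to know the graph, without any assumption on signal strength
(Theorem~\ref{th:unknown}). Finally, we show that convexity is essential. For
binary states, the guarantee extends to submodular local losses, while general
local losses can force the rate $T/\sqrt M$ (Corollary~\ref{cor:submodular} and
Theorem~\ref{th:nonconvex}). Table~\ref{tab:compare} compares the bounds.

\begin{table}[t]
\centering
\caption{\textbf{Bounded-degree graphs.} There are $k$ criteria, each convex and
$1$-Lipschitz. Logarithmic factors are omitted.}
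\label{tab:compare}
\smallskip
\begin{small}
\begin{tabular}{llcl}
\toprule
 & \textbf{Regret} & \textbf{Updates for $k\sqrt T$} & \textbf{Update times}\\
\midrule
Batching~\cite{CYLK}, lazy OGD~\cite{CMM} & $kT/\sqrt M$ & $T$ & set in advance\\
Agarwal et al.~\cite{AKST24} & $k\sqrt T+k^{3/2}T/M$ & $\sqrt{kT}$ & data-dependent\\
Theorem~\ref{th:upper} & $k\sqrt T+kT/M$ & $\sqrt T$ & set in advance\\
\midrule
Theorem~\ref{th:lower} (lower bound) & $k\sqrt T+kT/M$ & $\sqrt T$ & any, per coordinate\\
\bottomrule
\end{tabular}
\end{small}
\end{table}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup}
defines the model. Section~\ref{sec:algorithm} contains the algorithm, its
analysis and the lower bound. Section~\ref{sec:extensions} treats unknown graphs
and binary states.

\section{Related Work}
\label{sec:related}

\textbf{Online learning with few switches.}
Against an oblivious adversary, a cost proportional to $T/M$ was first obtained
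for linear losses and for experts~\cite{KV,GVW}. Hard budgets for experts are
treated in~\cite{AT}. For convex losses, see~\cite{AHM,SK,AKST23}. Sherman and
Koren~\cite{SK} also prove an $\Omega(T/M)$ lower bound. The strongest general
upper bound we know is due to Agarwal, Kale, Singh and Thakurta~\cite{AKST24}.
It is $\widetilde O(GD(\sqrt T+\sqrt k\,T/M))$ for $G$-Lipschitz losses on a
$k$-dimensional domain of diameter $D$. Mhaisen and Iosifidis~\cite{MI} extend
this line of work to moving comparators. These algorithms couple consecutive
distributions over the whole state. The total variation between those
distributions is the source of the dependence on $k$. Our algorithm uses no such
coupling.

\textbf{Loss-independent schedules.}
Fixed batches give the rate $T/\sqrt M$, which is optimal against an adaptive
adversary~\cite{CYLK}. The Poisson schedule of~\cite{JKLV} and the Bernoulli
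schedule of~\cite{CMM} do not improve on this rate. Like~\cite{CMM}, we keep a
virtual iterate and deploy at random times. The improvement comes from deploying
a point beyond that iterate.

\textbf{Origins of the techniques.}
Strongly log-concave Gibbs measures were used for lazy optimization
in~\cite{AKST24}. Playing the mean of an exponential-weights distribution is
classical; see~\cite{HEK}. Locally consistent families of marginals come from
variational inference~\cite{WJ}, and Christiano~\cite{Chr} regularizes over
pseudo-distributions in online learning. Reweighting a randomly chosen scale is
the idea of randomized multilevel estimation~\cite{RG}. Paying for errors with
negative Bregman terms is familiar from optimistic learning~\cite{RS}. Our lower
bound uses the fact that vectors in a random subspace are spread out, in the
spirit of Kashin~\cite{Kas}. Fleming and Yoshida~\cite{FY} used probabilistically
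checkable proofs to bound the sensitivity of approximation algorithms from
below. We use them for a related purpose in Section~\ref{sec:binary}.

\section{Problem Setup}
\label{sec:setup}

\textbf{Notation.}
We center the state space and write $\cS=[-\frac12,\frac12]^k$. The map $\Pi$
clips each coordinate to $[-\frac12,\frac12]$. The norm $\|\cdot\|$ is
Euclidean, and $x|_U$ is the restriction of $x$ to the coordinates in $U$. For a
probability measure $p$, we write $p(f)=\int f\,dp$ and denote its mean by
$\bar p$. Gaussian measures are written $\mathsf N(\cdot,\cdot)$. The symbols
$O$ and $\Omega$ hide only absolute constants.

\subsection{Graph-structured convex losses}

There are $n$ criteria. Criterion $i$ has a nonempty \emph{scope}
$\cN(i)\subseteq[k]$ of size $\Delta_i$ and a Lipschitz constant $G_i>0$. Every
coordinate lies in some scope, and the scopes may overlap arbitrarily. The
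dependency graph of~\cite{CMM} is the case where $n=k$ and $\cN(i)$ is the
closed neighborhood of vertex $i$.

Before the game, the adversary fixes losses
\[
  \ell_t(s)=\sum_{i=1}^n\ell_{t,i}\big(s|_{\cN(i)}\big),\qquad t=0,\dots,T-1,
\]
where each $\ell_{t,i}$ is convex and $G_i$-Lipschitz. In round $t$, the learner
plays $s_t\in\cS$ and then observes the functions $\ell_{t,i}$.

\subsection{Switching budgets}

We prove the upper bound for a restrictive notion of budget and the lower bound
for a permissive one. Throughout, $M$ is an integer with $1\le M\le T$.

\begin{definition}[Budgets]
An algorithm is \emph{$M$-scheduled} if it begins by drawing a partition of the
rounds into at most $M$ intervals, from a law that depends only on $T$ and $M$,
and keeps its state constant on each interval. It is \emph{$M$-asynchronous} if,
on every loss sequence, each coordinate changes at most $M$ times in
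expectation.
\end{definition}

Every $M$-scheduled algorithm is $M$-asynchronous. The usual constraint, that
the state changes at most $M$ times in expectation, lies between the two.

\subsection{Objective: regret minimization}

The regret is $\Reg_T=\sum_t\ell_t(s_t)-\min_{s\in\cS}\sum_t\ell_t(s)$. Our
bounds involve two quantities:
\[
  \Rlearn=\sqrt T\sum_{i=1}^nG_i\sqrt{\Delta_i},
  \qquad
  \Rlazy=\frac TM\sum_{i=1}^nG_i\sqrt{\Delta_i\min\{\Delta_i,M\}}.
\]

\subsection{Background: strongly log-concave measures}

Call a probability measure $q$ on $\R^d$ \emph{$\sigma$-regular} if its density
is proportional to $e^{-V(x)-\|x\|^2/(2\sigma^2)}$ for a finite convex function
$V$. Such measures satisfy Gaussian concentration and the Gaussian Cheeger
inequality~\cite{BL,Led}:
\begin{align}
  \ln q\big(e^{\lambda(h-q(h))}\big)&\le\lambda^2\sigma^2L^2/2
  &&\text{for $L$-Lipschitz $h$ and $\lambda\in\R$},\label{eq:conc}\\
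  q(|u|)&\le\sigma\sqrt{\pi/2}\;q(\|\nabla u\|)
  &&\text{for locally Lipschitz $u$ with median $0$}.\label{eq:cheeger}
\end{align}
We also use the Donsker--Varadhan inequality
$p(h)\le\KL(p\|q)+\ln q(e^h)$. Together with~\eqref{eq:conc}, it gives, for
$L$-Lipschitz $h$,
\begin{equation}\label{eq:transport}
  |p(h)-q(h)|\le\sigma L\sqrt{2\,\KL(p\|q)}.
\end{equation}

\section{Algorithm: Lazy Graph Extrapolation}
\label{sec:algorithm}

The algorithm has two parts. A virtual learner updates one distribution per
criterion in every round. A deployment rule turns the means of these
distributions into a state that rarely changes.

\subsection{Algorithm Description}

Let $H=\log_2(2T)$ and $\sigma=H^{-1/2}$. The parameters are a block length
$B=2^J$, with $2\le B\le T$, and a learning rate $\eta_i>0$ for each criterion.
Put $w_i=\sigma^2/\eta_i$ and $L_i=2G_i$.

\textbf{1. Extended losses.}
For $x\in\R^{\cN(i)}$, define
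\[
  f_{t,i}(x)=\min_{y\in[-1/2,1/2]^{\cN(i)}}\big\{\ell_{t,i}(y)+G_i\|x-y\|\big\}
  +G_i\|x-\Pi x\|.
\]
The minimum is a convex $G_i$-Lipschitz extension of $\ell_{t,i}$. Hence
\begin{equation}\label{eq:extension}
  f_{t,i}\text{ is convex and $L_i$-Lipschitz},\qquad
  f_{t,i}=\ell_{t,i}\text{ on the cube},\qquad
  f_{t,i}\ge\ell_{t,i}\circ\Pi.
\end{equation}
These are the only properties of $f_{t,i}$ that we use.

\textbf{2. Virtual learner.}
Let $\gamma_i=\mathsf N(0,\sigma^2I)$ on $\R^{\cN(i)}$. Consider families
$p=(p_i)_{i\le n}$, where $p_i$ is a probability measure on $\R^{\cN(i)}$ with
$\KL(p_i\|\gamma_i)<\infty$. A family is \emph{consistent} if there is a vector
$m(p)\in\R^k$ with $\bar p_i=m(p)|_{\cN(i)}$ for all $i$. Only the means must
agree, so the $p_i$ need not be marginals of a joint distribution. Write
\[
  \langle f_t,p\rangle=\sum_ip_i(f_{t,i}),\qquad
  \cD(p\|q)=\sum_iw_i\KL(p_i\|q_i),\qquad
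  F_t(p)=\sum_{u<t}\langle f_u,p\rangle+\cD(p\|\gamma).
\]
Let $p_t$ minimize $F_t$ over consistent families. The \emph{virtual iterate} is
$m_t=m(p_t)$.

\textbf{3. Schedule.}
For a round $t$ and $0\le j\le J$, let $t_j=2^j\lfloor t/2^j\rfloor$. Split the
rounds into consecutive blocks of length $B$, padding the last block if needed.
In each block, draw a uniformly random \emph{pivot} round $\tau$. The
\emph{level} of another round $t$ of the block is the highest binary digit in
which $t$ and $\tau$ differ. Thus a given round is the pivot with probability
$1/B$, and it has level $j\in\{0,\dots,J-1\}$ with probability
$\epsilon_j=2^j/B$.

\textbf{4. Extrapolation.}
At the pivot, let $x_t=m_t$. At a round of level $j$, let
\begin{equation}\label{eq:play}
  x_t=m_{t_{j+1}}+c_j\big(m_{t_j}-m_{t_{j+1}}\big),
  \qquad c_j=\frac{2-j/J}{\epsilon_j}-1.
\end{equation}
The deployed state is $s_t=\Pi x_t$. Note that $1<c_j\le2/\epsilon_j$. Short
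steps of the virtual path are used rarely, and they are magnified accordingly.

\begin{algorithm}[t]
\caption{Lazy Graph Extrapolation}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} scopes $\cN(i)$, constants $G_i$, rates $\eta_i$, block length $B=2^J$.
\STATE Draw a uniform pivot in each block of $B$ rounds.
\FOR{$t=0$ to $T-1$}
  \STATE Compute the virtual iterate $m_t$ from the losses of rounds $0,\dots,t-1$.
  \STATE If $t$ is a pivot, set $x_t=m_t$. Otherwise define $x_t$ by~\eqref{eq:play}.
  \STATE Play $s_t=\Pi x_t$ and observe the losses $\ell_{t,i}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Within a block, the rounds of level $j$ form one dyadic interval of length
$2^j$, on which $t_j$ and $t_{j+1}$ are constant. The pivot therefore splits its
block into $J+1$ intervals, and the state is constant on each.

\subsection{Theoretical Analysis}

On average, the algorithm moves past the virtual learner. We show that this
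gains an amount proportional to the divergence $\cD$ traveled by the virtual
learner at each dyadic scale. We then show that the cost of extrapolating is
bounded by the same divergences. Both quantities are sums over criteria, and
they are compared term by term. This is why the ambient dimension does not
appear.

\subsubsection{Key Lemmas}

\textbf{The cost of extrapolation.}
Jensen's inequality fails for combinations with a negative weight. The next
lemma bounds the failure by a term quadratic in that weight. Such a bound would
be expected for a smooth loss, but here it holds with no smoothness.

\begin{lemma}[Extrapolated Jensen Inequality]\label{lem:jensen}
Let $q$ be $\sigma$-regular and let $\kappa=\KL(p\|q)<\infty$. For every convex
$L$-Lipschitz function $f$ and every $c>1$,
\[
  f\big((1-c)\bar p+c\bar q\big)
  \le(1-c)\,p(f)+c\,q(f)+3\sigma L\min\{c^2\kappa,\;c\sqrt\kappa\}.
\]
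\end{lemma}

\begin{proof}
We may assume $L>0$. Let $z=(1-c)\bar p+c\bar q$ and let $g$ be a subgradient of
$f$ at $z$. The function $\varphi(x)=f(x)-f(z)-\langle g,x-z\rangle$ is
nonnegative and $2L$-Lipschitz. Put $P=p(\varphi)$, $Q=q(\varphi)$ and
$K=3\sigma L$. By the choice of $z$, the linear terms cancel, so
\[
  f(z)-(1-c)p(f)-c\,q(f)=(c-1)P-cQ.
\]
Since $Q\ge0$, this is at most $(c-1)(P-Q)$, which is at most $cK\sqrt\kappa$
by~\eqref{eq:transport}.

For the other bound, let $Y$ be $\varphi$ minus a median of $\varphi$ under $q$.
A median minimizes the mean absolute deviation, so $q(|Y|)\le q(|\varphi|)=Q$.
For an integer $r\ge2$, applying~\eqref{eq:cheeger} to $u=Y|Y|^{r-1}$ gives
$q(|Y|^r)\le rK\,q(|Y|^{r-1})$. By induction, $q(|Y|^r)\le r!\,K^{r-1}Q$. For
$0<\lambda<1/K$, it follows that
\[
  q(e^{\lambda Y})\le1+\lambda q(Y)+Q\sum_{r\ge2}\lambda^rK^{r-1}
  =1+\lambda q(Y)+\frac{\lambda^2KQ}{1-\lambda K}.
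\]
Using $\ln(1+x)\le x$ and adding back the median, we obtain
$\ln q(e^{\lambda\varphi})\le\lambda Q/(1-\lambda K)$. The Donsker--Varadhan
inequality with $\lambda=1/(cK)$ now gives $P\le cK\kappa+\frac c{c-1}Q$. Hence
$(c-1)P-cQ\le c^2K\kappa$.
\end{proof}

\textbf{The virtual learner.}
The consistency constraint only tilts each local Gibbs measure by a linear
function, so it preserves regularity.

\begin{lemma}[Structure of the Virtual Learner]\label{lem:virtual}
The minimizer $p_t$ exists and is unique, and each $p_{t,i}$ is
$\sigma$-regular. For every consistent family $p$,
\begin{equation}\label{eq:pythagoras}
  F_t(p)=F_t(p_t)+\cD(p\|p_t).
\end{equation}
\end{lemma}

\begin{proof}
For $\theta_i\in\R^{\cN(i)}$, define
\[
  \Lambda_i(\theta_i)=\ln\int\exp\Big(\langle\theta_i,x\rangle
  -\frac1{w_i}\sum_{u<t}f_{u,i}(x)\Big)\,d\gamma_i(x).
\]
This function is finite, smooth and convex. It tends to infinity with
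$\|\theta_i\|$, because $\gamma_i$ has full support. Give
$\prod_i\R^{\cN(i)}$ the inner product
$\sum_iw_i\langle\theta_i,\theta_i'\rangle$, and consider the subspace
$\mathcal M=\{(m|_{\cN(i)})_i:m\in\R^k\}$. Let $\theta$ minimize
$\sum_iw_i\Lambda_i(\theta_i)$ over $\mathcal M^\perp$. Let $q_i$ be the
probability measure whose density with respect to $\gamma_i$ is proportional to
the integrand above. It is $\sigma$-regular, and
$\bar q_i=\nabla\Lambda_i(\theta_i)$. First-order optimality says that
$(\bar q_i)_i\in\mathcal M$, so $q$ is consistent.

For any consistent $p$, expanding the logarithm of the density gives
\[
  \cD(p\|q)=F_t(p)-\sum_iw_i\langle\theta_i,\bar p_i\rangle
  +\sum_iw_i\Lambda_i(\theta_i).
\]
The middle sum vanishes because $\theta\in\mathcal M^\perp$. Thus
$F_t(p)-\cD(p\|q)$ does not depend on $p$. It follows that $q$ is the unique
minimizer and that~\eqref{eq:pythagoras} holds.
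\end{proof}

Let $\bar T\le2T$ be the padded horizon, and set $f_{t,i}=0$ for $t\ge T$. Put
$\Phi_t=F_t(p_t)$, so that $\Phi_0=0$. The divergence traveled at scale $j$ is
\[
  E_j=\sum_{0\le a<\bar T,\ 2^j\mid a}\cD(p_a\|p_{a+2^j}),\qquad0\le j\le J.
\]

\begin{lemma}[Loss at Each Scale]\label{lem:scales}
For $0\le j\le J$, we have
$\sum_{t<\bar T}\langle f_t,p_{t_j}\rangle=\Phi_{\bar T}+E_j$. Moreover,
\[
  E_0\le\frac T2\sum_i\eta_iL_i^2,\qquad
  \Phi_{\bar T}\le\min_{s\in\cS}\sum_t\ell_t(s)
  +\sum_i\Big(\frac{\Delta_i}{\eta_i}+L_i\sqrt{\Delta_iT}\Big).
\]
\end{lemma}

\begin{proof}
For $a<b$, equation~\eqref{eq:pythagoras} gives
\[
  \sum_{t=a}^{b-1}\langle f_t,p_a\rangle=F_b(p_a)-F_a(p_a)
  =\Phi_b-\Phi_a+\cD(p_a\|p_b).
\]
Summing over the dyadic intervals of length $2^j$ proves the identity.

Next, apply~\eqref{eq:pythagoras} at times $t$ and $t+1$, and then
apply~\eqref{eq:transport}. With $\kappa_i=\KL(p_{t+1,i}\|p_{t,i})$,
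\[
  \cD(p_t\|p_{t+1})=\langle f_t,p_t\rangle-\langle f_t,p_{t+1}\rangle-\cD(p_{t+1}\|p_t)
  \le\sum_i\big(\sigma L_i\sqrt{2\kappa_i}-w_i\kappa_i\big)
  \le\frac12\sum_i\eta_iL_i^2.
\]
The padded rounds contribute zero, which proves the bound on $E_0$.

Finally, fix $s\in\cS$ and evaluate $F_{\bar T}$ at the consistent family
$q_i=\mathsf N(s|_{\cN(i)},\frac{\sigma^2}TI)$. Since $\sigma\le1$, we have
$q_i(f_{t,i})\le\ell_{t,i}(s|_{\cN(i)})+L_i\sqrt{\Delta_i/T}$. Since
$\sigma^2\ln T\le1$, we also have
\[
  w_i\KL(q_i\|\gamma_i)
  \le\frac{\sigma^2}{\eta_i}\Big(\frac{\Delta_i}{8\sigma^2}+\frac{\Delta_i}2\ln T\Big)
  \le\frac{\Delta_i}{\eta_i}.\qedhere
\]
\end{proof}

\textbf{Gain against cost.}
We now compare the two effects of extrapolation.

\begin{lemma}[Regret for General Parameters]\label{lem:general}
Let $\mathcal I=\{i:12JB\eta_iL_i>\sigma\}$. Algorithm~\ref{alg:main} satisfies
\[
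  \E[\Reg_T]\le\sum_i\Big(\frac{\Delta_i}{\eta_i}+\frac32\eta_iL_i^2T
  +L_i\sqrt{\Delta_iT}\Big)+9JBT\sum_{i\in\mathcal I}\eta_iL_i^2.
\]
\end{lemma}

\begin{proof}
The adversary is oblivious, so the families $p_t$ do not depend on the pivots.
Clipping commutes with restriction. By~\eqref{eq:extension}, therefore,
$\ell_t(s_t)\le\sum_if_{t,i}(x_t|_{\cN(i)})$. If $t$ is a pivot, Jensen's
inequality bounds this sum by $\langle f_t,p_t\rangle$. If $t$ has level $j$,
consistency lets us apply Lemma~\ref{lem:jensen} to each criterion. The sum is
then at most
\[
  (1-c_j)\langle f_t,p_{t_{j+1}}\rangle+c_j\langle f_t,p_{t_j}\rangle+\sum_ie_{t,j,i},
\]
where $e_{t,j,i}=3\sigma L_i\min\{c_j^2\kappa,c_j\sqrt\kappa\}$ with
$\kappa=\KL(p_{t_{j+1},i}\|p_{t_j,i})$.

\textbf{1. The gain.}
Take the expectation over the pivot, and use
$\epsilon_jc_j=2-j/J-\epsilon_j$. The coefficient of $\langle f_t,p_t\rangle$ is
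$1/B+\epsilon_0c_0=2$. For $1\le j<J$, the coefficient of
$\langle f_t,p_{t_j}\rangle$ is
\[
  \epsilon_jc_j+\epsilon_{j-1}(1-c_{j-1})=-\frac1J-\epsilon_j+2\epsilon_{j-1}=-\frac1J.
\]
For $j=J$, it is $\epsilon_{J-1}(1-c_{J-1})=-1/J$ as well. Summing over
$t<\bar T$ and using Lemma~\ref{lem:scales}, we get
\begin{equation}\label{eq:gain}
  \E\sum_t\ell_t(s_t)\le\Phi_{\bar T}+2E_0-\frac1J\sum_{j=1}^JE_j
  +\sum_{t,j,i}\epsilon_je_{t,j,i}.
\end{equation}

\textbf{2. The cost.}
Fix $i$ and $j<J$. The error $e_{t,j,i}$ vanishes if $t_j=t_{j+1}$. Otherwise,
$(t_{j+1},t_j)=(a,a+2^j)$ for a multiple $a$ of $2^{j+1}$. There are at most
$T/2^j$ such values of $a$, and each arises from $2^j$ rounds. Fix one of them
and let $\kappa=\KL(p_{a,i}\|p_{a+2^j,i})$. Since $c_j\le2/\epsilon_j$, these
$2^j$ rounds contribute at most
\[
  \min\big\{12\sigma L_iB\kappa,\;6\sigma L_i2^j\sqrt\kappa\big\}
\]
to the last sum in~\eqref{eq:gain}. If $i\notin\mathcal I$, the first entry is
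at most $w_i\kappa/J$. If $i\in\mathcal I$, the arithmetic--geometric mean
inequality bounds the second entry by $w_i\kappa/J+9J\eta_iL_i^24^j$. Summing
over $a$, $j$ and $i$ gives
\[
  \sum_{t,j,i}\epsilon_je_{t,j,i}\le\frac1J\sum_{j=0}^{J-1}E_j
  +9JBT\sum_{i\in\mathcal I}\eta_iL_i^2.
\]
When we substitute this in~\eqref{eq:gain}, the terms $E_1,\dots,E_{J-1}$
cancel. What remains is at most
$\Phi_{\bar T}+3E_0+9JBT\sum_{i\in\mathcal I}\eta_iL_i^2$. The bounds in
Lemma~\ref{lem:scales} finish the proof.
\end{proof}

\subsubsection{Main Regret Guarantee}

\begin{theorem}[Regret of Lazy Graph Extrapolation]\label{th:upper}
For all scopes, all Lipschitz constants and all $1\le M\le T$, there is an
$M$-scheduled algorithm that satisfies, on every loss sequence,
\[
  \E[\Reg_T]=O\big(\Rlearn+\Rlazy\log^{5/2}(2M)\big).
\]
\end{theorem}

\begin{proof}
\textbf{1. Reductions.}
If $T>M^2$, merge consecutive rounds into $M^2$ groups of size at most $2T/M^2$,
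and play one state per group. The merged game has horizon $M^2$ and Lipschitz
constants $2G_iT/M^2$. Its quantities $\Rlearn$ and $\Rlazy$ are each at most
twice the original $\Rlazy$. We may thus assume $T\le M^2$, so that
$H\le2\log_2(2M)$.

If $M<4H$, then $M$ is bounded by an absolute constant. In this case any fixed
state has regret at most $T\sum_iG_i\sqrt{\Delta_i}=O(\Rlazy)$. Assume from now
on that $M\ge4H$.

\textbf{2. Budget.}
Let $B$ be the power of two in $[2HT/M,4HT/M)$. Then $2\le B\le T$ and
$J+1\le H$. There are at most $2T/B\le M/H$ blocks, so the algorithm is
$M$-scheduled.

\textbf{3. Learning rates.}
Set
\[
  \mu_i=\min\Big\{\frac{12JB}\sigma,\;3\sqrt{\frac{JBT}{\Delta_i}}\Big\},
  \qquad
  \frac1{\eta_i}=L_i\max\Big\{\sqrt{\frac T{\Delta_i}},\;\mu_i\Big\}.
\]
If $i\in\mathcal I$, then $\mu_i<12JB/\sigma$. In that case
$\mu_i^2=9JBT/\Delta_i$, and so $9JBT\eta_iL_i^2\le L_i\Delta_i\mu_i$.
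Lemma~\ref{lem:general} now gives
\[
  \E[\Reg_T]\le\sum_iL_i\Big(\frac72\sqrt{\Delta_iT}+2\Delta_i\mu_i\Big).
\]
Since $JB\le4H^2T/M$ and $\sigma=H^{-1/2}$,
\[
  \Delta_i\mu_i\le\min\Big\{48H^{5/2}\frac{\Delta_iT}M,\;
  6HT\sqrt{\frac{\Delta_i}M}\Big\}
  \le48H^{5/2}\frac TM\sqrt{\Delta_i\min\{\Delta_i,M\}}.\qedhere
\]
\end{proof}

\begin{corollary}[Deployment Costs]
Suppose that each change of state costs at most $\lambda>0$, and let
$\Gamma=\sum_iG_i\Delta_i$. There is an algorithm whose expected regret plus
total deployment cost is $\widetilde O(\Rlearn+\sqrt{\lambda\Gamma T})$.
\end{corollary}

\begin{proof}
Take $M=\min\{T,\lceil\sqrt{\Gamma T/\lambda}\rceil\}$. The state changes at
most $M-1\le\sqrt{\Gamma T/\lambda}$ times. If $M<T$, then
$\Rlazy\le\Gamma T/M\le\sqrt{\lambda\Gamma T}$. If $M=T$, then
$\Rlazy\le\Rlearn$.
\end{proof}

In the setting of Table~\ref{tab:compare}, the total is therefore
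$\widetilde O(k\sqrt T)$ even if every deployment, however small, is charged for
all $k$ coordinates. For this cost, the earlier bounds give
$\widetilde O(\min\{k^{5/4}\sqrt T,kT^{2/3}\})$.

\subsection{Minimax Lower Bound}

The next bound holds for every choice of scopes. Its losses keep the state close
to a random subspace. Within that subspace, reacting to a new loss requires
changing many of the coordinates in a scope.

\begin{theorem}[Lower Bound on Every Graph]\label{th:lower}
Fix any scopes, any Lipschitz constants and any $1\le M\le T$. For every
$M$-asynchronous algorithm, there is a loss sequence on which
\[
  \E[\Reg_T]=\Omega\big(\Rlearn+\Rlazy/\log^{3/2}(2M)\big).
\]
\end{theorem}

\begin{proof}
It suffices to prove each of the two terms separately, in expectation over a
random loss sequence. We use Khintchine's inequality: a sum of $h$ independent
uniform signs has expected absolute value at least $\sqrt{h/2}$.

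For the first term, take
$\ell_{t,i}(x)=\xi_tG_i\Delta_i^{-1/2}\sum_{v\in\cN(i)}x_v$, with independent
uniform signs $\xi_t$. The learner's expected loss is zero. The best state has
loss $-\frac12|\sum_t\xi_t|\sum_iG_i\sqrt{\Delta_i}$. The expected regret is
thus $\Omega(\Rlearn)$. We turn to the second term.

\textbf{1. Choosing a scale.}
Let $r_i$ be the largest power of two that is at most
$\min\{\lceil\Delta_i/4\rceil,M\}$. Then $r_i\ge\min\{\Delta_i,M\}/8$, and $r_i$
takes at most $\log_2(2M)$ values. Hence there is a value $r$ for which
$W=\sum_{i:r_i=r}G_i\sqrt{\Delta_i}$ satisfies
\[
  \frac{W\sqrt r\,T}M\ge\frac{\Rlazy}{\sqrt8\,\log_2(2M)}.
\]
It remains to prove a lower bound of order $W\sqrt r\,T/(M\sqrt{\log(2M)})$. Let
$h=\lceil50M^2/r^2\rceil$, so that $rh\le100M^2/r$. If $rh>T$, then
$\sqrt r\,T/M\le10\sqrt T$, and the first term already gives the bound. Assume
that $rh\le T$, and let $b=\lfloor T/(rh)\rfloor\ge rT/(200M^2)$.

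\textbf{2. A random subspace.}
Let $A\in\R^{k\times r}$ have independent standard Gaussian entries, and put
$\alpha=(8e)^{-4}$. Call a criterion $i$ \emph{good} if $r_i=r$ and
\begin{equation}\label{eq:spread}
  \|(Az)|_U\|\ge\alpha\sqrt{\Delta_i}\,\|z\|_\infty
  \quad\text{for all }z\in\R^r\text{ and all }U\subseteq\cN(i)
  \text{ with }|U|\ge\Delta_i/2.
\end{equation}
Suppose that $r_i=r$. Fix such a set $U$, restrict $A$ to the rows in $U$, and
fix one column. Its squared distance to the span of the other columns is
$\chi^2_\nu$, where $\nu=|U|-r+1\ge\Delta_i/4$. By Markov's inequality,
\[
  \Pr\big(\chi^2_\nu\le\alpha^2\Delta_i\big)
  \le e^{\Delta_i}(1+2/\alpha^2)^{-\nu/2}
  \le(e\alpha^{1/4})^{\Delta_i}=8^{-\Delta_i}.
\]
There are at most $4^{\Delta_i}$ choices of the set and the column. If all these
distances are at least $\alpha\sqrt{\Delta_i}$, then~\eqref{eq:spread} holds.
So $i$ is good with probability at least $1/2$. Consequently,
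$W_A=\sum_{i\text{ good}}G_i\sqrt{\Delta_i}$ satisfies $\E W_A\ge W/2$.

\textbf{3. The losses.}
Define $\omega>0$ by $e^{-1/(16\omega^2)}=\alpha/(800M)$, and let
$\rho=\omega/\sqrt r$. Form $rh$ consecutive segments of $b$ rounds. Assign each
direction $l\in[r]$ to $h$ of them, and give each segment an independent uniform
sign. Throughout a segment with direction $l$ and sign $\xi$, each good
criterion has the loss
\[
  \ell_{t,i}(x)=G_i\min_{\|z\|_\infty\le\rho}
  \Big\{\big\|x-(Az)|_{\cN(i)}\big\|+\alpha\sqrt{\Delta_i}\,\xi z_l\Big\}.
\]
This function is convex and $G_i$-Lipschitz. All other losses are zero.

\textbf{4. The learner's loss.}
Fix a segment. Condition on $A$, on the learner's random seed and on the earlier
signs, and fix a good criterion $i$. Compare the two runs with $\xi=+1$ and
$\xi=-1$. They play the same state in the first round of the segment. Let
$N^\pm$ be the number of coordinates of $\cN(i)$ that change later in the
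segment, in each run.

Consider a round of the segment. Let $x^\pm$ be the two states restricted to
$\cN(i)$, and let $z^\pm$ be the corresponding minimizers. The two losses of
criterion $i$ add up to
\[
  G_i\Big(\|x^+-(Az^+)|_{\cN(i)}\|+\|x^--(Az^-)|_{\cN(i)}\|
  +\alpha\sqrt{\Delta_i}\,(z^+_l-z^-_l)\Big).
\]
This is always at least $-2\alpha\rho G_i\sqrt{\Delta_i}$. If
$N^++N^-\le\Delta_i/2$, then $x^+$ and $x^-$ agree on a set $U$ of size at least
$\Delta_i/2$. The two norms then add up to at least $\|(A(z^+-z^-))|_U\|$, and
the expression is nonnegative by~\eqref{eq:spread}. In both cases, the average
of the two losses is at least
\[
  -4\alpha\rho G_i\sqrt{\Delta_i}\cdot\frac{N^++N^-}{2\Delta_i}.
\]
Given $A$, the budget implies that the expectations of $(N^++N^-)/2$ add up to
at most $\Delta_iM$ over all segments. The learner's expected total loss is
therefore at least $-4\alpha\rho bM\,\E W_A$.

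\textbf{5. The comparator's loss.}
Let $S_l$ be the sum of the signs of the segments with direction $l$. Choose
$z^*\in\{\pm\rho\}^r$, as a function of the signs, so that
$z^*_lS_l=-\rho|S_l|$ for all $l$. Let $s^*=\Pi(Az^*)$. Using $z^*$ in every
minimum gives
\[
  \sum_t\ell_t(s^*)\le-\alpha\rho bW_A\sum_l|S_l|
  +T\sum_{i:r_i=r}G_i\big\|(s^*-Az^*)|_{\cN(i)}\big\|.
\]
The signs are independent of $A$, and $\E\sum_l|S_l|\ge r\sqrt{h/2}\ge5M$. Each
coordinate $X$ of $Az^*$ has law $\mathsf N(0,\omega^2)$. Since
$(y+\frac12)^2\ge y^2+\frac14$ for $y\ge0$, we have
$\E(|X|-\frac12)_+^2\le\omega^2e^{-1/(8\omega^2)}$. Hence
\[
  \E\sum_t\ell_t(s^*)\le-5\alpha\rho bM\,\E W_A+TW\omega e^{-1/(16\omega^2)}.
\]
Subtracting this from the bound of Step~4 gives
\[
  \E[\Reg_T]\ge\frac{\alpha\rho bMW}2-\frac{\alpha\omega TW}{800M}
  \ge\frac{\alpha\omega W\sqrt r\,T}{800M}.
\]
Since $\omega=\Omega(1/\sqrt{\log(2M)})$, this is the required bound.
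\end{proof}

\textbf{Comparison to independent problems.}
For $n=1$, Theorems~\ref{th:upper} and~\ref{th:lower} give the minimax regret of
a single criterion with its own state and budget. The general rate is the sum of
these single-criterion rates. The two theorems also show that asynchronous,
data-dependent updates improve the minimax regret by at most a factor
$O(\log^4(2M))$ over one shared schedule drawn in advance.

\section{Extensions}
\label{sec:extensions}

\subsection{Unknown Dependency Graphs}

An adversary can leave a dependency unused until late in the game, so a warm-up
phase cannot recover the graph. Recovery is unnecessary, because the virtual
iterate can be written without reference to the graph.

\begin{theorem}[Regret with an Unknown Graph]\label{th:unknown}
Let the scopes be the closed neighborhoods of an undirected graph on $k$
vertices, with $\Delta_i\le\Delta$ and $G_i\le G$. Suppose that the learner
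knows $\Delta$ and $G$ but not the graph, and observes each $\ell_{t,i}$ as a
function on $\cS$. There is an $M$-scheduled algorithm with
\[
  \E[\Reg_T]=O\Big(kG\sqrt\Delta\Big(\sqrt T
  +\frac TM\sqrt{\min\{\Delta,M\}}\,\log^{5/2}(2M)\Big)\Big).
\]
\end{theorem}

\begin{proof}
Use the reductions and the block length from the proof of
Theorem~\ref{th:upper}. Let $\eta$ be the rate chosen there for a criterion with
parameters $(\Delta,G)$, and let $w=\sigma^2/\eta$. Extend each $\ell_{t,i}$
using only the coordinates on which it actually depends. These lie in $\cN(i)$,
so~\eqref{eq:extension} holds with $L_i=2G$. Let $m_t$ minimize
\begin{equation}\label{eq:graphfree}
  \frac{\Delta\|m\|^2}{2\eta}+\sum_{i=1}^k\;\inf_{q:\,\bar q=m}
  \Big\{\sum_{u<t}q(f_{u,i})+w\,\KL\big(q\,\|\,\mathsf N(m,\sigma^2I)\big)\Big\},
\end{equation}
where $q$ ranges over probability measures on $\R^k$. This definition does not
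use the graph.

For the analysis, add dummy criteria with singleton scopes, zero losses and
$L_i=0$, until every coordinate lies in exactly $\Delta$ scopes. Give all
criteria the rate $\eta$. We claim that~\eqref{eq:graphfree} equals
$\inf\{F_t(p):m(p)=m\}$ for this enlarged system. Indeed, the $i$th infimum is
unchanged if we restrict it to the coordinates in $\cN(i)$. Taking marginals
cannot increase the divergence, and appending independent Gaussian coordinates
preserves it. Also, whenever $\bar p_i=m|_{\cN(i)}$,
\[
  w\,\KL(p_i\|\gamma_i)=w\,\KL\big(p_i\,\|\,\mathsf N(m|_{\cN(i)},\sigma^2I)\big)
  +\frac{\|m|_{\cN(i)}\|^2}{2\eta}.
\]
The last terms add up to $\Delta\|m\|^2/(2\eta)$. For a dummy criterion, the
infimum of the first term on the right is zero. This proves the claim.

Thus $m_t$ is the virtual iterate of the enlarged system, whose scope sizes add
up to $k\Delta$. The bound of Lemma~\ref{lem:general} is then at most $k$ times
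its value for one criterion with parameters $(\Delta,G)$. The tuning in
Theorem~\ref{th:upper} completes the proof.
\end{proof}

\subsection{Binary States and the Role of Convexity}
\label{sec:binary}

Our guarantee extends to binary states when the local losses are submodular.
The reduction is the standard one~\cite{Lov,HK}.

\begin{corollary}[Submodular Local Losses]\label{cor:submodular}
Let the state space be $\{0,1\}^k$, and let each $\ell_{t,i}$ be submodular with
values in $[0,1]$. Then the guarantee of Theorem~\ref{th:upper} holds with
$G_i=2$.
\end{corollary}

\begin{proof}
The Lov\'asz extension of $\ell_{t,i}$ is convex and has the same scope. At
points of differentiability, its gradient $g$ lies in the base polytope.
Identify states with sets, and let $P$ be the set on which $g$ is positive. The
positive entries of $g$ add up to at most
$\ell_{t,i}(P)-\ell_{t,i}(\emptyset)\le1$. The other entries add up to at least
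$\ell_{t,i}(\cN(i))-\ell_{t,i}(P)\ge-1$. So the extension is $2$-Lipschitz. Run
the algorithm on the extensions over $[0,1]^k$, and round all coordinates in all
rounds with one independent uniform threshold. Rounding preserves the expected
loss and the schedule.
\end{proof}

Locality alone is not enough, even for losses that are linear in each
coordinate. For scopes of bounded size, Theorem~\ref{th:upper} gives
$\widetilde O(\sqrt T+T/M)\sum_iG_i$. The next result rules out this bound
without convexity. We rescale the cube to $[-1,1]^k$.

\begin{theorem}[Convexity Is Necessary]\label{th:nonconvex}
There is an absolute constant $\Delta_0$ with the following property. For all
$M\ge1$ and $T\ge4M+1$, there is a system with scopes of size at most $\Delta_0$
and constants $G_i$, such that every algorithm that changes its state at most
$M$ times in expectation has
\[
  \E[\Reg_T]=\Omega\Big(\frac T{\sqrt M}\sum_iG_i\Big)
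\]
on some sequence of multilinear $G_i$-Lipschitz local losses. This holds for
states in $[-1,1]^k$ and for states in $\{\pm1\}^k$.
\end{theorem}

\begin{proof}
We use the existence of assignment testers~\cite{Din}, in the following form.
There are absolute constants $\Delta_0$ and $\varepsilon_0>0$ such that every
nonempty set $\mathcal C$ of binary strings $y$ of a given length admits
auxiliary bits $u$ and a finite list of constraints, each reading at most
$\Delta_0$ bits of $(y,u)$, with two properties. First, every $y\in\mathcal C$
has an extension that satisfies all constraints. Second, for every $(y,u)$, the
fraction $\mathrm{viol}(y,u)$ of violated constraints is at least
$\varepsilon_0\delta(y)$, where $\delta(y)$ is the relative Hamming distance
from $y$ to $\mathcal C$.

Let $h=4M+1$, and index the bits of $y$ by $a\in\{\pm1\}^h$. Let $\mathcal C$
consist of the strings $y^z_a=\operatorname{sign}\langle a,z\rangle$, for
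$z\in\{\pm1\}^h$. For $l\in[h]$, put $\psi_l(y)=2^{-h}\sum_aa_ly_a$. By
symmetry, $\psi_l(y^z)=\beta z_l$ for a constant $\beta$. Since
$h\beta=2^{-h}\sum_a|\langle a,z\rangle|$, Khintchine's inequality gives
$\beta\ge1/\sqrt{2h}$.

The state is $(y,u)$. Form $h$ segments of $b=\lfloor T/h\rfloor$ rounds, with
independent uniform signs $\xi_1,\dots,\xi_h$. In segment $l$, the loss is the
multilinear extension of
\[
  -\xi_l\psi_l(y)+\frac2{\varepsilon_0}\mathrm{viol}(y,u).
\]
The remaining rounds have zero loss. There is one criterion for each index $a$
and one for each constraint, and their Lipschitz constants add up to $O(1)$.
For binary $y$, we have $|\psi_l(y)|\le\beta+2\delta(y)$. So the loss is at
least $-\beta$ at every binary state, and hence on the whole cube. The state
$y^\xi$, with a satisfying extension, has total loss $-\beta bh$.

As in Theorem~\ref{th:lower}, compare the two runs that differ in the sign of
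one segment. If neither run changes its state after the first round of the
segment, the average of their losses is nonnegative in every round. Otherwise,
this average is at least $-\beta$. The second case occurs in at most $2M$
segments in expectation. The expected regret is therefore at least
$\beta b(h-2M)\ge\beta T/4=\Omega(T/\sqrt M)$.
\end{proof}

\section{Limitations}

The guarantees hold in expectation against an oblivious adversary. Against an
adaptive adversary, the rate $T/\sqrt M$ cannot be improved even in one
dimension~\cite{CYLK}. The learner observes whole local loss functions, so our
results do not cover gradient feedback or the stochastic bandit model
of~\cite{CMM}. The upper and lower bounds differ by a factor $O(\log^4(2M))$.

Our theorems count deployments and assume exact virtual iterates. By the proof
of Lemma~\ref{lem:virtual}, each iterate is obtained from a smooth convex
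program in $\sum_i\Delta_i$ variables. Its gradient involves only the means of
$\Delta_i$-dimensional log-concave measures. We have not analyzed the running
time of an approximate implementation.

Finally, all coordinates have the same budget. Different connected components
can be given different budgets by applying Theorem~\ref{th:upper} to each. We do
not determine the minimax regret when coupled coordinates have different
budgets.

\section{Conclusion}

We determined, on every dependency graph and up to logarithmic factors, the
regret of graph-structured convex optimization under a switching budget. Each
criterion pays only for the size of its own scope, and a single random schedule
serves all criteria. The proof replaces the coupling of distributions over the
whole state by extrapolation of locally consistent means. Whether this can be
done from gradient feedback alone remains open.

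\end{document}
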